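# On the convergence of approximate linear programming relaxations for the planar asymmetric traveling salesman problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when *approximate linear programming* (ALP) with polynomially many basis functions gives nearly tight bounds for the asymmetric *traveling salesman problem* (TSP), assuming the costs are shortest-path distances in a planar directed network. The network has asymmetry at most $\lambda$ if no return trip between two of its vertices is more than $\lambda$ times as long as the outward trip. For every fixed $\lambda$ and $\varepsilon>0$, we give an ALP of polynomial size whose value is at least $1-\varepsilon$ times the optimum on all such instances. It approximates the cost-to-go by polynomials of fixed degree and needs no knowledge of the network. We then show that the bound on asymmetry cannot be dropped. Any cost-independent basis that guarantees a fixed fraction above $2/3$ of the optimum on all planar instances with $n$ cities has $2^{\Omega(\sqrt n)}$ functions.

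## 1 Introduction

The *traveling salesman problem* (TSP) asks for a cheapest round trip through a given set of cities. Exact algorithms for it depend on lower bounds [1], and a basic question about any family of bounds is how much effort it takes to come within a given percentage of the optimum.

We work with the asymmetric TSP on $V:=\{0\}\cup N$, where $N:=\{1,\dots,n\}$ and $0$ is the *depot*. Traveling from $i$ to $j$ costs $c_{ij}\ge0$. We write $z^*$, or $z^*(c)$, for the cost of an optimal tour. The Held-Karp bound $z_{HK}$ [12] is the value of the *linear programming* (LP) relaxation with degree and subtour elimination constraints.

*Approximate linear programming* (ALP) bounds a *dynamic program* (DP) by confining its cost-to-go to the span of a few basis functions [6, 22]. Toriello [24] applied it to the DP for the TSP [3, 11] and obtained a family of bounds $\mathrm{ALP}_t$, computable in polynomial time for fixed $t$. Fukasawa, Sapucaia Barboza and Toriello [9] proved that $\mathrm{ALP}_0$ equals $z_{HK}$ and that $\mathrm{ALP}_t$ is tight when $t$ is about $n/2$. In their experiments, the first few members rarely improved on $z_{HK}$. This leaves a central question open: can polynomially many basis functions bring the bound close to $z^*$ on a natural class of asymmetric instances, however many cities there are?

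We answer this question for costs given by a planar road network, possibly with one-way streets and direction-dependent travel times. The answer depends on the network's *asymmetry*, the largest ratio between the distances from $u$ to $v$ and from $v$ to $u$. We use a family of bounds $\mathrm{PALP}_k$ that approximate the cost-to-go by polynomials of degree $k$. Each is an LP of size $O(n^{k+2})$, and the first equals $z_{HK}$. We prove three results:

i) For every $\lambda$ and $\varepsilon>0$ there is a $k$, independent of $n$, such that $\mathrm{PALP}_k$ has value at least $(1-\varepsilon)z^*$ on every planar instance with asymmetry at most $\lambda$.

ii) With no bound on asymmetry, polynomials of degree $o(\sqrt n)$ give only $(2/3+o(1))z^*$ on some planar instances.

iii) For fixed $\eta>0$, any cost-independent basis that guarantees $(2/3+\eta)z^*$ on all planar instances has $2^{\Omega(\sqrt n)}$ functions. For asymmetry at most a fixed $\lambda\ge5$, it has $n^{\Omega(\sqrt\lambda)}$ functions.

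For symmetric costs, approximation schemes are known in the Euclidean plane [2] and in planar graphs [16]; they work from the geometry of the instance. For asymmetric costs with the triangle inequality, the worst ratio $z^*/z_{HK}$ is at least 2 [4] and below 15 [25], and a constant bound for planar networks was obtained earlier in [18]. Constant gaps are known to survive lift-and-project strengthening [5, 26]. We know of no published relaxation of polynomial size with the guarantee in (i) for asymmetric costs. Some structural assumption is needed, since no LP formulation of size $2^{o(n)}$ approximates the general metric TSP within 1.0088 [19]. Result (iii) applies only to ALPs, but it gives a gap approaching $3/2$ and holds in the plane.

Several of our ingredients have precedents. The way $\mathrm{PALP}_k$ shares costs among small DPs is known in automated planning as cost partitioning [14, 20]. The inequalities we derive from it are directed versions of the local cuts in [1]. Like Klein [16], we pass to a light subnetwork and contract a small part of it, and our sampling argument is in the spirit of the pliability of Romero, Wrochna and Živný [21]. The proof of (iii) follows Sherstov's pattern matrix method [23].

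The main new step is undoing the contraction. With symmetric costs, two copies of the contracted edges repair any tour. With asymmetric costs, a tour of the contracted network may need to send a large net flow through these edges. We merge many such tours into one by taking order statistics of their face potentials, which keeps this flow under control. Taking maxima and minima of face potentials goes back to [15].

Section 2 defines the bounds and the instances. Section 3 proves (i), Section 4 proves (ii) and (iii), and Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Approximate Linear Programming Bounds

In the DP state $(i,U)$, the salesman is at city $i$ and has yet to visit $U\subseteq N\setminus i$. The following LP has value $z^*$ [24]:

$$
\begin{aligned}
\max\ & y_{0,N}\\
\text{s.t. }& y_{0,N}-y_{i,N\setminus i}\le c_{0i}, && i\in N\\
& y_{i,U\cup j}-y_{j,U}\le c_{ij}, && i\ne j\in N,\ U\subseteq N\setminus\{i,j\}\\
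& y_{i,\emptyset}\le c_{i0}, && i\in N.
\end{aligned}\tag{1}
$$

An ALP with $K$ *basis functions* requires the vector $(y_{i,U})_{i\in N,\,U\subseteq N\setminus i}$ to lie in the span of $K$ given vectors. The basis is *cost-independent* if these vectors do not depend on $c$.

In $\mathrm{ALP}_0$, $y_{i,U}=\pi_{i,\emptyset}+\sum_{m\in U}\pi_{i,m}$, and the value is $z_{HK}$ [9, Theorem 3]. The bound $\mathrm{ALP}_t$ adds terms that vanish unless $|U|\ge n-t$ or $|N\setminus(U\cup i)|\ge n-t$. These terms are easily neutralized.

**Proposition 1.** *Let $c$ satisfy the triangle inequality, and add $2t+2$ cities at the location of the depot. The optimum is unchanged, and the value of $\mathrm{ALP}_t$ on the new instance is at most the Held-Karp bound of the old one.*

*Proof.* The first claim follows by shortcutting. Let $B$ consist of $t+1$ of the new cities, and let $y$ be feasible for $\mathrm{ALP}_t$. For an old city $i$ and a set $U$ of old cities, the added terms vanish in $y'_{i,U}:=y_{i,U\cup B}$, so $y'$ is affine in $U$. The other new cities can be visited first, and $B$ last, at no cost. Summing the constraints along these moves shows that $y'$ is feasible for $\mathrm{ALP}_0$ on the old instance, with the same objective. □

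There are Euclidean instances with $z^*/z_{HK}$ arbitrarily close to $4/3$ [13]. Such a gap therefore persists in $\mathrm{ALP}_t$ until $t=n/2-O(1)$.

We instead use functions that depend on few cities. Let $S$ range over the subsets of $N$ with $|S|\le k$. The *polynomial ALP*, $\mathrm{PALP}_k$, has free variables $y^S$ and $c^S$:

$$\max\ \sum_S y^S_0 \tag{2a}$$

$$\text{s.t. } \sum_S c^S_{ij}\le c_{ij},\qquad i\ne j\in V \tag{2b}$$

$$y^S_0-y^S_{i,S\setminus i}\le c^S_{0i},\qquad y^S_{i,\emptyset}\le c^S_{i0},\qquad \forall S,\ i\in N \tag{2c}$$

$$y^S_{i,(U\cup j)\cap S}-y^S_{j,U}\le c^S_{ij},\qquad \forall S,\ i\ne j\in N,\ U\subseteq S\setminus\{i,j\}. \tag{2d}$$

Let $z_k$ be its value. For fixed $k$ it has $O(n^{k+2})$ variables and constraints, and $c$ appears only on the right-hand side. Summing over $S$ shows that

$$y_{0,N}:=\sum_S y_0^S,\qquad y_{i,U}:=\sum_S y^S_{i,U\cap S}$$

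is feasible for (1). For each $i$, this is a polynomial of degree at most $k$ in the incidence vector of $U$. Thus $z_k$ is at most the value of the ALP whose basis consists of the $O(n^{k+1})$ corresponding monomials.

**Lemma 2.** $z_{HK}=z_1\le z_2\le\dots\le z_n=z^*$.

*Proof.* The values increase with $k$, since unused variables can be set to zero. The constraints for $S=N$ are those of (1), so $z_n=z^*$. For $k=1$ the sum above is affine, so $z_1\le z_{HK}$.

Conversely, take a solution of $\mathrm{ALP}_0$. Set $y_0^\emptyset=y_{0,N}$, $y^\emptyset_{i,\emptyset}=\pi_{i,\emptyset}$ and $y^{\{m\}}_{i,\{m\}}=\pi_{i,m}$. Set the other $y$ variables to zero, and make each $c^S_{ij}$ as small as (2c) and (2d) allow. For $i,j\in N$,

$$\sum_S c^S_{ij}=\pi_{i,\emptyset}-\pi_{j,\emptyset}+\pi_{i,j}+\sum_{m\ne i,j}\max\{0,\pi_{i,m}-\pi_{j,m}\}=\max_U\,(y_{i,U\cup j}-y_{j,U})\le c_{ij}.$$

For arcs at the depot, (2b) is the corresponding constraint of (1). □

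Our analysis uses only the following consequence of duality.

**Lemma 3.** *There is a circulation $x\ge0$ on the complete digraph on $V$ such that $c\cdot x=z_k$ and the following holds. If $d\ge0$ satisfies the triangle inequality, and $V$ splits into at most $k+1$ classes with $d=0$ inside each class, then $d\cdot x\ge z^*(d)$.*

*Proof.* Let $x$ be the optimal multipliers of (2b). The other constraints are homogeneous and separate over $S$. Hence $c\cdot x=z_k$, and $c^S\cdot x\ge y_0^S$ whenever $(c^S,y^S)$ satisfies (2c) and (2d).

Take $S=\emptyset$, $y_0^\emptyset=0$, $y^\emptyset_{i,\emptyset}=\pi_i$ and $c^\emptyset_{ij}=\pi_i-\pi_j$, where $\pi$ is arbitrary with $\pi_0=0$. This shows that $x$ is a circulation.

Given $d$, let $S$ contain one city from each class other than the depot's, and let $c^S=d$. Let $y^S_{i,U}$ be the least $d$-length of a walk from $i$ to $0$ through $U$. Let $y^S_0$ be the least $d$-length of a closed walk through $S\cup0$, which equals $z^*(d)$. These values satisfy (2c) and (2d). □

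### 2.2 Planar Instances

**Definition 4.** An instance is *planar* if the cities lie at vertices of a strongly connected planar digraph with non-negative arc lengths, and $c_{ij}$ is the distance from $i$ to $j$. Several cities may share a vertex, and some vertices may hold no city. The instance has *asymmetry at most $\lambda$* if the digraph can be chosen so that $\mathrm{dist}(v,u)\le\lambda\,\mathrm{dist}(u,v)$ for all of its vertices $u,v$.

Besides road networks, this covers points in the plane under any norm, symmetric or not: take the arrangement of all segments between cities.

A *network* is an undirected multigraph $G$ in which each edge $e\in E$ carries two opposite arcs $e^+,e^-$ with lengths $\ell_{e^+},\ell_{e^-}\ge0$. The *weight* of $e$ is $w_e:=\ell_{e^+}+\ell_{e^-}$, and we put $w_a:=w_e$ for both of its arcs $a$. For any lengths $\ell'$ and edge set $Y$, we write $\ell'(Y)$ for the sum over both arcs of the edges in $Y$.

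In Definition 4, we can replace each arc by an edge whose two lengths are the distances between its ends. After contracting edges of weight zero and deleting loops, we obtain a connected plane network with the same distances, positive lengths, and

$$w_a\le(1+\lambda)\ell_a\quad\text{for every arc } a. \tag{3}$$

A *bond* is an inclusion-minimal non-empty edge cut, that is, the set of edges between two connected vertex sets that partition a component. The edges between any two disjoint connected sets, if there are any, lie in a common bond. In a connected plane graph, the bonds are the cycles of the dual. We write $G/Z$ for the contraction of an edge set $Z$, keeping loops and parallel edges.

**Lemma 5.** *For every $\alpha>0$ there is an integer $\beta\ge1$ such that every connected plane network has an edge set $Z$ with $w(Z)\le\alpha w(E)$ for which all bonds of $G/Z$ have at most $\beta$ edges.*

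*Proof.* Dvořák and Sereni [8] prove that for every integer $s\ge2$, every planar graph has a random vertex set that contains each vertex with probability at most $1/s$ and whose deletion leaves treedepth at most $D=O(s^3\log s)$. Apply this to the dual of $G$ with $s\ge2/\alpha$, and let $Z$ consist of the edges that border a deleted face. For some outcome, $w(Z)\le\alpha w(E)$. A bond of $G/Z$ is a bond of $G$ that avoids $Z$, so it is a cycle in what remains of the dual. A graph of treedepth at most $D$ has no path on $2^D$ vertices, so $\beta=2^D$ suffices. □

## 3 On the strength of $\mathrm{PALP}_k$

This section proves our main result.

**Theorem 6.** *For every $\lambda\ge1$ and $\varepsilon>0$ there is a $k$ such that $z_k\ge(1-\varepsilon)z^*$ for every planar instance with asymmetry at most $\lambda$.*

We first pass to a subnetwork of weight $O(z^*)$. We then show that, after contracting the set $Z$ of Lemma 5, the circulation of Lemma 3 nearly dominates a convex combination of tours. Finally, we merge these tours into a tour of the uncontracted network.

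### 3.1 A light subnetwork preserves directed distances

We use a theorem of Gottlieb [10]. For all $D$ and $\eta>0$, every finite metric space of doubling dimension at most $D$ has a graph on its points that preserves distances within a factor $1+\eta$ and weighs $O_{D,\eta}(1)$ times as much as a minimum spanning tree. We first derive a directed version for Euclidean space.

**Lemma 7.** *Let $Y\subset\mathbb R^m$ be finite, and suppose $\|u-v\|\le d(u,v)\le\Lambda\|u-v\|$ for all $u,v\in Y$. For every $\varepsilon>0$ there is a graph on $Y$ that contains, for all $u,v$, a path from $u$ to $v$ of $d$-length at most $(1+\varepsilon)d(u,v)$. Its Euclidean length is $O_{m,\Lambda,\varepsilon}(1)$ times that of a minimum spanning tree of $Y$.*

*Proof.* Let $K=2m\Lambda$ and $\eta=\varepsilon/(K+1)$. Order $Y$ by one coordinate, increasing or decreasing, and break ties arbitrarily. For $p$ before $q$, give the undirected edge $pq$ the weight

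$$\omega(pq):=K\|p-q\|+d(p,q).$$

The shortest-path metric of $\omega$ lies between $K$ and $2K$ times the Euclidean metric, so it has doubling dimension $O(m)$. Apply Gottlieb's theorem, and replace each edge by an $\omega$-shortest path. The union of these graphs over all $2m$ orders has the required length.

Given $u\ne v$, let $h=(v-u)/\|v-u\|$. Some coordinate of $h$ has absolute value at least $1/\sqrt m$. Use the order by this coordinate in which $u$ precedes $v$. We claim that for all $p\ne q$,

$$d(p,q)\le\omega(pq)-K\langle q-p,h\rangle .$$

If $p$ precedes $q$, this follows from the Cauchy-Schwarz inequality. Otherwise $\langle q-p,h\rangle\le\sqrt{1-1/m}\,\|q-p\|$, so the right-hand side is at least $K\|q-p\|/(2m)\ge d(p,q)$.

Sum the claim along a path from $u$ to $v$ of $\omega$-length at most $(1+\eta)\omega(uv)$. Its $d$-length is at most $d(u,v)+\eta\,\omega(uv)\le(1+\varepsilon)d(u,v)$. □

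The next proof combines Lemma 7 with Klein's strip decomposition [16].

**Lemma 8.** *Let $G$ be a connected plane network with positive lengths satisfying (3), let $T$ be a tree in $G$, and let $\varepsilon>0$. Then $G$ has a connected subnetwork of weight $O_{\lambda,\varepsilon}(w(T))$ that contains $T$ and preserves the directed distances between vertices of $T$ within a factor $1+\varepsilon$.*

*Proof.* We may assume $T$ has an edge. Cut the plane open along $T$, doubling its edges and splitting its vertices. The copies form a cycle of weight $2w(T)$ bounding a new face, which we take as the outer face. A path between vertices of $T$ splits into subpaths that lift to paths between vertices of this cycle.

It thus suffices to prove the following for some $L=L(\lambda,\varepsilon)$. If a cycle $C$ bounds the outer face, then a subnetwork of weight at most $Lw(C)$ preserves the distances between vertices of $C$ within $1+\varepsilon$. We then map this subnetwork back, add $T$, and keep the component containing $T$.

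Let $\rho$ be the undirected distance with respect to $w$. Call a path *straight* if each of its subpaths weighs at most twice the $\rho$-distance between its ends.

Suppose $Y$ is the vertex set of a connected union of at most three straight paths $P_j$ of total weight $\Omega$. We claim that a subnetwork of weight at most $L_0\Omega$, with $L_0=L_0(\lambda,\varepsilon)$, preserves the distances on $Y$ within $1+\varepsilon$.

Position along $P_j$, measured by weight, is 2-Lipschitz with respect to $\rho$. Extend it to a 2-Lipschitz function $g_j$ on $Y$, and define $F(v):=(g_j(v),\rho(v,P_j))_j$. This maps $Y$ into $\mathbb R^6$ with $\|F(u)-F(v)\|\le4\rho(u,v)$. If $u\in P_j$ and $v'$ is the vertex of $P_j$ nearest to $v$, then

$$\rho(u,v)\le|g_j(u)-g_j(v')|+\rho(v,P_j)\le|g_j(u)-g_j(v)|+3\rho(v,P_j)\le4\|F(u)-F(v)\|.$$

By (3), directed distances lie between $\rho/(1+\lambda)$ and $\rho$. After scaling, Lemma 7 therefore applies with $\Lambda=16(1+\lambda)$. Replace each edge of the resulting graph by shortest paths in both directions. By (3) again, these paths have weight $O_{\lambda,\varepsilon}(\Omega)$, which proves the claim.

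Take $L=6L_0$. There are finitely many cycles, so we can use induction on $w(C)$. If every path in $C$ is straight, apply the claim to $C$ minus an edge. Otherwise, let $P$ be a minimal path in $C$ that is not straight, and let $Q$ be a $\rho$-shortest path between its ends. Then $w(Q)<w(P)/2$. The path $Q$, the path $P$ minus its first edge, and the path $P$ minus its last edge are all straight. Weight $3L_0w(P)$ thus suffices to preserve the distances between vertices of $P\cup Q$.

Complete $Q$ to a simple closed curve through the outer face. The inner faces of $C\cup Q$ on one side of this curve are bounded by edges of $P\cup Q$. Those on the other side are bounded by cycles $C_1,\dots,C_s$, which together use only edges of $(C\setminus P)\cup Q$, each at most once. Hence $\sum_jw(C_j)\le w(C)-w(P)/2$. Apply induction to the network enclosed by each $C_j$. The total weight used is at most

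$$3L_0w(P)+L\,(w(C)-w(P)/2)=Lw(C).$$

A shortest path between vertices of $C$ splits into subpaths, each lying in one closed inner face of $C\cup Q$ with both ends on its boundary. Each subpath can be replaced within a factor $1+\varepsilon$. □

### 3.2 Sparse inequalities suffice when bonds are small

The next lemma is the case of bonds in a matroid lemma of Seymour (see [7]). We include a proof.

**Lemma 9.** *If $G$ is a loopless block and $D$ is a largest bond of $G$, then every bond of $G-D$ has fewer than $|D|$ edges.*

*Proof.* Let $A$ and $B$ be the sides of $D$. Suppose a bond $D'$ with $|D'|\ge|D|$ splits $A$ into connected sets $A_1,A_2$. If both have neighbors in $B$, the edges leaving $A_1$ form a bond of $G$ larger than $D$. So we may assume $A_2$ has no neighbor in $B$.

Since $G$ is a block, Menger's theorem gives two paths from $A_2$ to $B$ whose interiors are disjoint, non-empty and contained in $A_1$. Extend these interiors to a partition of $A_1$ into connected sets $A',A''$. The edges leaving $A_2\cup A'$ form a bond, and so do those leaving $A_2\cup A''$. The two sizes add up to $|D|+|D'|$ plus twice the number of edges between $A'$ and $A''$. This exceeds $2|D|$, a contradiction. □

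For the induction we need a problem more general than the TSP. Fix an integer $b\ge1$. A *requirement* consists of integer supplies at the vertices and a family of vertex sets, called *groups*. A non-negative integer arc vector $J$ is *feasible* if:

- its net outflow at each vertex equals the supply;
- its net flow on each edge is at most $b$ in absolute value; and
- each group lies in one component of the undirected graph of edges used by $J$.

We consider only requirements that have a feasible vector, and write $f(\ell)$ for the minimum of $\ell\cdot J$. The function $f$ is concave and positively homogeneous. By canceling opposite traversals we can assume that all entries of $J$ are at most $b$, so $0\le f(\ell)\le b\,\ell(E)$.

**Lemma 10.** *For all integers $\beta\ge0$, $b,q\ge1$ and every $\delta>0$, there is a $k$ with the following property. For every network whose bonds have at most $\beta$ edges, there are random lengths $\ell'\ge0$, taking finitely many values, such that*

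*i) $\ell'$ vanishes outside a set of at most $k$ edges;*

*ii) $\mathbb E\,\ell'=\ell$, and always $\ell'(E)=\ell(E)$;*

*iii) $\mathbb E f(\ell')\ge f(\ell)-\delta\,\ell(E)$ for every requirement with at most $q$ groups.*

*Proof.* We use induction on $\beta$. If $\ell=0$, take $\ell'=0$.

*Reduction to blocks.* We count loops and bridges as blocks. A requirement induces one on each block $B$: send each vertex of $B$'s component to the vertex of $B$ through which it is reached, add up the supplies, and take the images of the groups. A vector is feasible exactly when its restriction to each block is, so $f$ is a sum over blocks.

Given random lengths for each block, choose $B$ with probability $\ell(B)/\ell(E)$. Multiply its random lengths by $\ell(E)/\ell(B)$, and set all other lengths to zero. This preserves (i)–(iii). For a block with one edge we can take $\ell'=\ell$, which also settles $\beta=0$.

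*Construction.* Now let $G$ be a loopless block with $\ell(E)=1$. Let $D$ be a largest bond, $G':=G-D$ and $q':=q+2\beta$. By Lemma 9, the induction hypothesis applies to $G'$ with parameters $\beta-1,b,q',\delta/3$. Let $\ell^1,\dots,\ell^s$ be independent copies of the random lengths it gives. Define $\ell'$ to be their average on $G'$ and $\ell$ on $D$. Then (i) and (ii) hold, provided $s$ depends only on the parameters.

Let $\gamma:=\delta/(3\beta q'^2)$. Double the edges of the two components of $G'$ and follow an Euler tour of each. Cut these tours into pieces greedily: whenever the next edge would take the weight of the current piece above $\gamma$, skip that edge and start a new piece at its far end. This gives connected subgraphs $P_1,\dots,P_r$ with $r\le2/\gamma+2$. They cover all vertices, each weighs at most $\gamma$, and each edge lies in at most two of them.

*Types.* Fix a requirement, and let $X$ consist of the vertices in its groups and the ends of $D$. Consider a feasible $J$ with entries at most $b$. Let $C_1,\dots,C_p$ be the components that meet $X$ in the graph of edges of $G'$ used by $J$. Each contains an end of $D$ or a whole group, so $p\le q'$. Define

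$$I_i:=\{j: P_i\text{ meets }X\cap C_j\}.$$

The *type* $\theta$ of $J$ consists of its restriction $J_D$ to $D$ and the sets $I_1,\dots,I_r$. There are at most $\Theta:=(b+1)^{2\beta}2^{q'(2/\gamma+2)}$ types.

Let $Y_\theta$ be the set of edges in pieces with $|I_i|\ge2$. Extend $C_1,\dots,C_p$ to a partition of the vertices into sets connected in $G'$. At most $\binom p2\beta$ edges of $G'$ join different parts, and every piece with $|I_i|\ge2$ contains one of them. Therefore $\ell(Y_\theta)\le q'^2\beta\gamma=\delta/3$.

The type defines a requirement on $G'$. Its supplies are the original ones minus the net outflow of $J_D$, and its groups are

$$R_j:=X\cap\bigcup_{i:\,j\in I_i}V(P_i).$$

Let $f_\theta$ be its value function. Since $X\cap C_j\subseteq R_j$, adding $J_D$ to any feasible vector for this requirement gives a feasible vector for the original one. Hence

$$f(\ell)\le\ell\cdot J_D+f_\theta(\ell). \tag{4}$$

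Conversely, restrict $J$ to $G'$ and add one traversal of both arcs of each edge in $Y_\theta$. The result is feasible for the new requirement. Indeed, if $I_i=\{j\}$ then $X\cap V(P_i)\subseteq C_j$, and every other piece with $j\in I_i$ is now fully used and meets $C_j$. Hence

$$\ell'\cdot J\ge\ell\cdot J_D+f_\theta(\ell')-\ell'(Y_\theta). \tag{5}$$

*Concentration.* Apply (4) and (5) to a vector $J$ that is optimal for $\ell'$. By concavity,

$$f(\ell')\ge f(\ell)+\min_\theta\frac1s\sum_{h=1}^s\Big(f_\theta(\ell^h)-\ell^h(Y_\theta)-f_\theta(\ell)\Big).$$

For fixed $\theta$, the summands are independent, have mean at least $-2\delta/3$, and lie in an interval of length $b+1$. Their average therefore deviates from its mean by at most $(b+1)/\sqrt s$ in expectation. The expected minimum is thus at least $-2\delta/3-\Theta(b+1)/\sqrt s$, and $s:=\lceil(3\Theta(b+1)/\delta)^2\rceil$ gives (iii). □

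Now let $G$ be a connected network with a set $R$ of *terminals*. Let $\mathrm{opt}(\ell)$ be the least length of a closed walk through $R$. An arc vector $x\ge0$ is *$k$-valid* if $\ell'\cdot x\ge\mathrm{opt}(\ell')$ for all lengths $\ell'\ge0$ that vanish outside a set of at most $k$ edges.

A *tour of $G/Z$* is a non-negative integer circulation in $G/Z$ whose edges connect the terminals there. We write $(s)_+:=\max\{s,0\}$.

**Lemma 11.** *For every integer $\beta\ge1$ and every $\eta>0$, there is a $k$ with the following property. If the bonds of $G/Z$ have at most $\beta$ edges and $x$ is $k$-valid, then there is a random tour $J$ of $G/Z$ with*

$$\sum_{a\text{ arc of }G/Z}w_a\,(\mathbb EJ_a-x_a)_+\le\eta\,w(E). \tag{6}$$

*Proof.* On $G/Z$, consider the requirement with zero supplies and the single group $R$, and take $b=\beta$. We first show that $f(\ell')\le\mathrm{opt}(\ell')$ for any lengths $\ell'$ that vanish on $Z$.

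Take an optimal closed walk, and choose one arc that it uses from each edge of $G/Z$ that it uses. Find a cheapest circulation in $G/Z$ that is at least 1 on the chosen arcs. A basic optimal solution is integral and exceeds these lower bounds only on the edges of a spanning tree. The net flow on any other edge is at most 1 in absolute value. The fundamental cut of a tree edge is a bond, so the net flow on that edge is at most $\beta-1$ in absolute value. This circulation is thus feasible, and it costs no more than the walk.

Now take any lengths $\tilde\ell$ on $G/Z$ with $0\le\tilde\ell_a\le w_a$. Apply Lemma 10 to them with $q=1$ and $\delta=\eta/2$. As $x$ is $k$-valid,

$$f(\tilde\ell)-\eta\,w(E)\le\mathbb Ef(\ell')\le\mathbb E\,\ell'\cdot x=\tilde\ell\cdot x.$$

There are finitely many feasible vectors with entries at most $b$. By the minimax theorem, some distribution on them satisfies $\tilde\ell\cdot(\mathbb EJ-x)\le\eta\,w(E)$ for all such $\tilde\ell$ at once. This is (6). □

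### 3.3 Tours of the contracted network can be merged

**Proposition 12.** *For all $\kappa\ge1$ and $0<\delta\le1$ there is a $k$ with the following property. Let $G$ be a connected plane network with terminals, and let $W:=w(E)$. If $x$ is a $k$-valid circulation with $\sum_aw_ax_a\le\kappa W$, then $\mathrm{opt}(\ell)\le\ell\cdot x+\delta W$.*

*Proof.* *Constants.* Let $\eta:=\delta/9$, $\kappa':=\kappa+1$ and $p:=\lceil\kappa'/\eta\rceil$. Starting from $\tau_0:=1$, define the increasing sequences

$$M_j:=\lceil(\tau_j/\eta)^2\rceil,\qquad H_j:=\frac{(2\tau_j+1)M_j^2\kappa'}{\eta},\qquad \tau_{j+1}:=\frac{(3H_j+1)M_j\kappa'}{\eta}.$$

By Lemma 5, choose $Z$ with $(3H_p+1)w(Z)\le\eta W$ such that the bonds of $G/Z$ have at most $\beta=\beta(\kappa,\delta)$ edges. Lemma 11 now determines $k$ and gives a random tour $J$ satisfying (6).

For $e\notin Z$, let $u_e:=J_{e^+}+J_{e^-}$. By (6), $\sum_{e\notin Z}w_e\,\mathbb Eu_e\le\kappa'W$. Hence for some $j<p$,

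$$\sum_{e\notin Z}w_e\,\mathbb E\big[u_e\,\mathbb 1\{\tau_j<u_e\le\tau_{j+1}\}\big]\le\eta W. \tag{7}$$

Write $\tau,\tau',M,H$ for $\tau_j,\tau_{j+1},M_j,H_j$. Draw independent copies $J^1,\dots,J^M$ of $J$, with corresponding values $u_e^i$. A bar denotes the average over the copies. Let $m_e$ be the average of $u_e^i\,\mathbb 1\{\tau<u_e^i\le\tau'\}$. By (7), $\sum_{e\notin Z}w_e\,\mathbb Em_e\le\eta W$.

*Potentials.* For a function $\psi$ on the faces of $G$, let $\nabla_a\psi$ be its value to the left of arc $a$ minus its value to the right. The net flows of circulations in $G$ are exactly the vectors $\nabla\psi$. The net flow of $J^i$ is balanced on each component of $Z$, so it extends to a balanced net flow on $G$. Let $\psi_i$ be a potential of this extension. We have no control over $\nabla\psi_i$ on $Z$.

Choose $\theta_1,\dots,\theta_M$ uniformly from $[0,H)$ and $r$ uniformly from $\{1,\dots,M\}$, all independently. For $1\le i\le M$ and $\nu\in\mathbb Z$, say that the *sheet* $(i,\nu)$ has height $\psi_i(F)+\theta_i+\nu H$ at face $F$. Almost surely the heights at each face are distinct. The function

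$$N_F(s):=\sum_{i=1}^M\left\lfloor\frac{s-\psi_i(F)-\theta_i}{H}\right\rfloor$$

jumps by one at each of these heights. Let $\psi^r(F)$ be the height at which it jumps to $r$, and say that $F$ *selects* the sheet of that height. Put $h:=\psi^r-\bar\psi$. We need four facts.

(a) At each face, the index $i$ of the selected sheet is uniform over the choice of $r$. This holds because any $M$ consecutive heights have distinct indices.

(b) We have $0\le h\le3H$. Indeed, $N_F(\psi^r(F))=r$ implies $r\le M(h(F)-\bar\theta)/H<r+M$.

(c) For an arc $a$ of an edge $e\notin Z$, we have $\mathbb E_r|\nabla_ah|\le2\bar u_e$. To see this, let $F,F'$ be the faces beside $e$, and define $\psi^r$ as above for all integers $r$. For almost all $s$, $|N_F(s)-N_{F'}(s)|$ counts the $r$ for which $s$ lies between $\psi^r(F)$ and $\psi^r(F')$. Since $\psi^{r+M}=\psi^r+H$,

$$\sum_{r=1}^M|\nabla_a\psi^r|=\int_0^H|N_F(s)-N_{F'}(s)|\,ds\le\sum_{i=1}^M|\nabla_a\psi_i|\le M\bar u_e.$$

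Also $|\nabla_a\bar\psi|\le\bar u_e$, and (c) follows.

(d) Say that sheets *cross* at $e\notin Z$ if, for some $i\ne i'$, the integer $\lfloor(\psi_i+\theta_i-\psi_{i'}-\theta_{i'})/H\rfloor$ differs on the two sides of $e$. Over the choice of $\theta$, this has probability at most

$$\sum_{i<i'}(u_e^i+u_e^{i'})/H\le M^2\bar u_e/H.$$

If sheets do not cross at $e$, then $N_F$ and $N_{F'}$ take the same value at the respective heights of each sheet. Both sides of $e$ then select the same sheet.

*A fractional circulation.* Call an edge *heavy* if it lies in $Z$ or has $u_e^i>\tau'$ for some $i$. Call it *crossed* if it is not heavy and sheets cross at it, and *regular* otherwise. This classification does not depend on $r$. For $e\notin Z$, let $\Delta_e$ be the sum of $(\bar J_a-x_a)_+$ over the two arcs of $e$. For each arc $a$ of an edge $e$, define

$$
\xi_a:=\begin{cases}
J^i_a+x_a-\bar J_a+\Delta_e, & \text{if $e$ is regular and its sides select index } i,\\
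x_a+1+(\nabla_ah)_+, & \text{otherwise.}
\end{cases}
$$

In both cases $\xi_a\ge0$, and the net flow of $\xi$ is that of $x$ plus $\nabla h$. Thus $\xi$ is a circulation in $G$. In the first case $\xi_a\ge J_a^i$, and in the second $\xi_a\ge1$.

We claim that the edges having an arc with $\xi_a\ge1$ connect the terminals. Otherwise, some bond of $G$ separates two terminals and contains no such edge. All its edges are regular, and they form a cycle in the dual, so all faces along this cycle select the same index $i$. The bond avoids $Z$, so it also separates two terminals in $G/Z$. Hence $J^i$ uses one of its arcs $a$, and $\xi_a\ge1$, a contradiction.

By flow integrality, some integer circulation costs at most $\ell\cdot\xi$ and uses every arc with $\xi_a\ge1$. Its component containing the terminals is Eulerian. Therefore $\mathrm{opt}(\ell)\le\ell\cdot\xi$.

*Cost.* We bound the contribution of each class of edges to $\mathbb E\,\ell\cdot(\xi-x)$.

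By (b), a heavy edge contributes at most $(3H+1)w_e$. An edge outside $Z$ is heavy with probability at most $M\,\mathbb Eu_e/\tau'$. The expected total is at most

$$(3H+1)\big(w(Z)+M\kappa'W/\tau'\big)\le2\eta W.$$

A crossed edge has $\bar u_e\le\tau+m_e$. By (c), it contributes at most $(2\tau+1+2m_e)w_e$ on average over $r$. By (d), the expected total is at most

$$(2\tau+1)M^2\kappa'W/H+2\eta W=3\eta W.$$

On a regular edge, the term $J^i-\bar J$ averages to zero over $r$ by (a), which leaves $w_e\Delta_e$. Let $\tilde J_a$ be the average of $J_a^i\,\mathbb 1\{u_e^i\le\tau\}$. On a regular edge, $\Delta_e$ is at most $m_e$ plus the sum of $(\tilde J_a-x_a)_+$ over its two arcs. The variable $\tilde J_a$ has mean at most $\mathbb EJ_a$ and standard deviation at most $\tau/\sqrt M\le\eta$. Hence

$$\mathbb E(\tilde J_a-x_a)_+\le(\mathbb EJ_a-x_a)_++\eta.$$

By (6) and (7), the expected total is at most $4\eta W$.

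Altogether, $\mathrm{opt}(\ell)\le\mathbb E\,\ell\cdot\xi\le\ell\cdot x+9\eta W$. □

*Proof of Theorem 6.* We may assume $\varepsilon\le1$ and $z^*>0$. Represent the instance by a plane network satisfying (3), and let the terminals be the vertices that hold cities. An optimal tour yields a tree of weight at most $(1+\lambda)z^*$ containing the terminals.

By Lemma 8, a connected subnetwork $G$ of weight $W\le Lz^*$ preserves the distances between terminals within $1+\varepsilon$, where $L=L(\lambda,\varepsilon)\ge1$. In $G$ we have $z^*\le\mathrm{opt}(\ell)\le W$. Let $k$ be given by Proposition 12 for $\kappa=2(1+\lambda)$ and $\delta=\varepsilon/L$.

Take $x$ from Lemma 3, and send $x_{ij}$ units along a shortest path from $i$ to $j$ in $G$. This gives a circulation $\hat x$ with $\ell\cdot\hat x\le(1+\varepsilon)z_k\le2W$. By (3), $\sum_aw_a\hat x_a\le\kappa W$.

We check that $\hat x$ is $k$-valid. Let $\ell'$ vanish outside at most $k$ edges, and let $d_{ij}$ be the $\ell'$-distance from $i$ to $j$ in $G$. Deleting these edges leaves at most $k+1$ components, and $d=0$ inside each. By Lemma 3,

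$$\ell'\cdot\hat x\ge d\cdot x\ge z^*(d)\ge\mathrm{opt}(\ell').$$

Proposition 12 now gives $z^*\le(1+\varepsilon)z_k+\varepsilon z^*$, so $z_k\ge(1-2\varepsilon)z^*$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

In particular, for fixed $\lambda$ and $\varepsilon$, the optimal value of a planar instance with asymmetry at most $\lambda$ can be estimated within a factor $1-\varepsilon$ in polynomial time from its cost matrix alone.

## 4 Necessity of bounded asymmetry

We next show that the dependence on $\lambda$ in Theorem 6 is unavoidable. When asymmetry is large, one unvisited city can force an extra lap of the network, and a small basis cannot detect this.

### 4.1 Polynomials of low degree can leave a gap close to $3/2$

Let $p\ge1$ and $m:=2p+2$. The digraph $G_p$ has vertices $a_i,b_i$ for $i\in\mathbb Z_m$ and the following arcs of length 1:

- $a_ia_{i+1}$ and $b_ib_{i+1}$ for all $i$;
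- $a_ib_{i+1}$ for even $i$, and $b_ia_{i+1}$ for odd $i$.

It consists of two concentric cycles with a zigzag between them, so it is planar. Distances between distinct vertices lie between 1 and $m+1$, so its asymmetry is at most $2p+3$. We call the $p$ vertices $a_1,a_3,\dots,a_{m-3}$ *slots*.

Place the depot at $a_0$, one city at every other vertex, and any number of extra cities at $a_0$. Let $v$ be the city at $a_{m-1}$, and let $X$ be the set of cities in the slots.

**Lemma 13.** *This instance has $z^*\ge3m$. Let $y$ be feasible for (1) with $y_{0,N}=(2+\gamma)m$ and $\gamma\ge0$, and put $g(U):=(y_{v,U}-1)/m$. If $U$ contains only cities of $X$ and extra cities, then*

$$-1\le g(U)\le0\ \text{ if }U\cap X=\emptyset,\qquad \gamma\le g(U)\le1\ \text{ otherwise.}$$

*Proof.* Every arc raises the index by one, so every closed walk has length divisible by $m$. A closed walk of length $2m$ through all vertices would be a Hamiltonian cycle. It would match $\{a_i,b_i\}$ perfectly to $\{a_{i+1},b_{i+1}\}$ for every $i$. The only such matching stays on the two cycles, which is impossible. Hence $z^*\ge3m$.

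Summing constraints of (1) and shortcutting shows that $y_{v,U}$ is at most the length of any walk from $v$ to the depot through $U$. There is such a walk of length $m+1$, and one of length 1 if $U\cap X=\emptyset$. This gives the upper bounds.

Similarly, $y_{0,N}-y_{v,U}$ is at most the length of any walk from the depot to $v$ through $N\setminus U$. For a slot $a_{i+1}$, go from $a_0$ to $a_i$, cross to $b_{i+1}$, make one full lap, cross back to $a_{i+2}$, and continue to $a_{m-1}$. This walk has length $2m-1$ and misses only that slot. Adding a lap of the first cycle gives a walk of length $3m-1$ that misses nothing. This gives the lower bounds. □

We use two standard facts; see [17]. First, the average of a polynomial of degree at most $k$ over the points of $\{0,1\}^p$ with $j$ ones is a polynomial of degree at most $k$ in $j$. The second is due to Ehlich and Zeller and to Rivlin and Cheney. If a real polynomial $q$ satisfies $|q(j)|\le B$ for $j=0,\dots,p$, and $q(1)-q(0)\ge\gamma>0$, then

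$$(\deg q)^2\ge\frac{\gamma p}{\gamma+2B}. \tag{8}$$

**Theorem 14.** *For every $p\ge1$ there is a planar instance with $n=4p+3$ and asymmetry at most $2p+3$ with the following property. If $y$ is feasible for (1), and each $y_{i,U}$ is a polynomial of degree at most $k$ in the incidence vector of $U$, then $y_{0,N}\le(2/3+k^2/p)z^*$. In particular, this bound holds for $z_k$.*

*Proof.* Use the instance above with no extra cities, and suppose $y_{0,N}=(2+\gamma)m$ with $\gamma>0$. Let $q(j)$ be the average of $g(U)$ over the $j$-element subsets $U$ of $X$. By Lemma 13, $|q(j)|\le1$, $q(1)-q(0)\ge\gamma$ and $\gamma\le1$. Then (8) gives $\gamma\le3k^2/p$, and the claim follows from $z^*\ge3m$. □

### 4.2 No small cost-independent basis does better

**Theorem 15.** *Let $p,s\ge1$ be integers, $n\ge2ps+3p+3$ and $0<\eta\le1/3$. Suppose an ALP with $K$ cost-independent basis functions has value at least $(2/3+\eta)z^*$ on every planar instance on $V$ with asymmetry at most $2p+3$. Then*

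$$K\ge\frac{\eta^2}{(p+1)^2}\,s^{\sqrt{\eta p/5}}.$$

*Proof.* Place the depot and $3p+3$ fixed cities, including $v$, at the vertices of $G_p$ that are not slots. Label $2ps$ further cities by pairs $(i,\pm1)$ with $1\le i\le ps$. For $\sigma\in\{\pm1\}^{ps}$, let $U(\sigma):=\{(i,\sigma_i):1\le i\le ps\}$.

Split the indices into $p$ blocks of size $s$. Choose a set $I$ with one index from each block, and a vector $\omega\in\{\pm1\}^I$. These define an instance: the cities $(i,-\omega_i)$ with $i\in I$ fill the slots, and all remaining cities lie at $a_0$. Then $U(\sigma)\cap X=\emptyset$ exactly when $\sigma$ agrees with $\omega$ on $I$.

For every instance and ALP solution, the function $\sigma\mapsto g(U(\sigma))$ lies in one fixed space, spanned by the constant function and $K$ others. Let $1,\phi_1,\dots,\phi_{K'}$, with $K'\le K$, be an orthonormal basis of this space under the uniform distribution. Let $k$ be the largest integer strictly below $\sqrt{\eta p/5}$. For a function $\phi$ with Fourier coefficients $\hat\phi(S)$, define

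$$\phi^I(\sigma):=\sum_{S\subseteq I,\ |S|>k}\hat\phi(S)\prod_{i\in S}\sigma_i,\qquad\text{and let}\qquad h_I:=\Big(\sum_{l=1}^{K'}(\phi_l^I)^2\Big)^{1/2}.$$

By the Cauchy-Schwarz inequality, $|\phi^I|\le h_I$ pointwise for every $\phi$ in the space with $|\phi|\le1$.

Choose $I$ and $\omega$ uniformly at random. A set $S$ with $|S|>k$ lies in $I$ with probability at most $s^{-(k+1)}$. By Parseval's identity, $\mathbb E_{I,\sigma}h_I(\sigma)\le\sqrt{Ks^{-(k+1)}}$.

Let $\Sigma_j$ be the set of $\sigma$ that differ from $\omega$ in exactly $j$ positions of $I$. Over the choice of $\omega$, a uniform element of $\Sigma_j$ is uniform on the whole cube. Summing over $j=0,\dots,p$, we find $I$ and $\omega$ for which the average of $h_I$ over every $\Sigma_j$ is at most

$$\zeta:=(p+1)\sqrt{Ks^{-(k+1)}}.$$

Take an optimal ALP solution for this instance, and let $\phi(\sigma):=g(U(\sigma))$. By assumption, Lemma 13 applies with $\gamma\ge3\eta$. Averaging $\phi$ over $\Sigma_j$ removes all Fourier terms with $S\not\subseteq I$. The terms with $S\subseteq I$ and $|S|\le k$ average to a polynomial $q(j)$ of degree at most $k$. The remaining terms contribute at most $\zeta$ in absolute value.

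If $\zeta\le\eta$, then $|q(j)|\le2$ for $j=0,\dots,p$, and $q(1)-q(0)\ge\eta$. By (8), $k^2\ge\eta p/5$, contrary to the choice of $k$. So $\zeta>\eta$, and the theorem follows since $k+1\ge\sqrt{\eta p/5}$. □

Taking $s=2$ and $p=\lfloor(n-3)/7\rfloor$ gives $K=2^{\Omega(\sqrt n)}$ for fixed $\eta$. Fixing $p=\lfloor(\lambda-3)/2\rfloor$ and letting $s$ grow linearly with $n$ gives $K=n^{\Omega(\sqrt\lambda)}$.

## 5 Conclusions

On planar instances of bounded asymmetry, polynomial approximations of fixed degree come arbitrarily close to the optimum, and the resulting bounds are computable in polynomial time. Without a bound on asymmetry, no cost-independent basis of polynomial size guarantees a fixed fraction above $2/3$.

Several questions remain. The degree our proof requires is far too large for computation, while Theorem 14 only forces it to grow like $\sqrt\lambda$. It would be useful to narrow this range and to test $\mathrm{PALP}_k$ for small $k$, perhaps generating the sets $S$ as needed. We also do not know whether $2/3$ is the true limit of the family on planar instances of unbounded asymmetry. Finally, Proposition 12 relies on face potentials. Extending Theorem 6 to asymmetric costs in three dimensions, or to networks that exclude a fixed minor, seems to require another way to merge tours.
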